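# DEPENDENCE OF STRONG CONVERGENCE ON THE PARAMETERS OF MANN'S TYPE ITERATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For an accretive operator which satisfies the range condition and has a zero, we ask whether the strong convergence of $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ from every initial point depends on the parameters. If the moduli of convexity and smoothness are both of power type 2, it does not, as long as $\limsup\alpha_n<1$ and $\{r_n\}$ is bounded and bounded away from 0. For every other pair of power types, there is a space in which it does, even for constant parameters $\alpha\in[0,1)$ and $r>0$. In this space, for any $G_\delta$ set $G\subset(0,\infty)$, there is an m-accretive operator for which such convergence holds exactly when $(1+\alpha)r\in G$.

## 1. INTRODUCTION

Let $A$ be an accretive operator in a real Banach space $E$ which satisfies the range condition and has a zero, and let $J_r=(I+rA)^{-1}$. Kamimura and Takahashi [8] studied two schemes for finding a zero of $A$. For their scheme of Halpern's type, strong convergence follows from that of $J_tx$ as $t\to\infty$, a condition in which the parameters do not appear. Their scheme of Mann's type is

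$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\quad n=0,1,2,\dots.\tag{1.1}$$

For suitable uniformly convex spaces, they proved that $\{x_n\}$ converges weakly whenever

$$\{\alpha_n\}\subset[0,1],\quad\{r_n\}\subset(0,\infty),\quad\limsup_{n\to\infty}\alpha_n<1,\quad\liminf_{n\to\infty}r_n>0,\tag{1.2}$$

and that its metric projections onto $A^{-1}0$ converge strongly. This suggests a question. *Is the strong convergence of (1.1) from every initial point a property of $A$ alone? For instance, if $\{J_1^nx\}$ converges strongly for all $x$, must $\{J_2^nx\}$ do so?*

Failures of strong convergence in Hilbert spaces were found by Genel and Lindenstrauss [5], Baillon [2], Güler [6] and Hundal [7]; see also Bauschke, Matoušková and Reich [3] and Bauschke and Tung [4]. The closest positive results compare the case $\alpha_n=0$ with the semigroup generated by $A$. Passty [10], Miyadera and Kobayasi [9] and Sugimoto and Koizumi [11] did so for $\{r_n\}\in\ell^2\setminus\ell^1$, which (1.2) excludes. Güler [6] removed square summability for subdifferentials in Hilbert spaces. See Alvarez and Peypouquet [1] for the general theory. We know of no earlier example in which strong convergence from every initial point holds for one constant step and fails for another.

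In this paper, we show that the answer depends on the geometry of $E$. In Section 3, we answer the question affirmatively for bounded $\{r_n\}$ when both moduli of $E$ are of power type 2. In Sections 4 and 5, we show that neither exponent can be relaxed. In certain uniformly convex and uniformly smooth spaces with Opial's condition, some of them arbitrarily close to $\ell^2$, the set of $r$ for which $\{J_r^nx\}$ converges strongly for all $x$ can be any $G_\delta$ subset of $(0,\infty)$. No other set occurs in a separable space.

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, and $d(x,Z)$ for the distance from $x$ to a set $Z$. Let $\delta_E$ and $\rho_E$ be the moduli of convexity and smoothness of $E$. We call $E$ $q$-uniformly convex if $\delta_E(t)\ge ct^q$ for some $c>0$, and $p$-uniformly smooth if $\rho_E(t)\le ct^p$ for some $c>0$. Let $J$ be the duality mapping. If $E$ is 2-uniformly convex and 2-uniformly smooth, then there are $c,L>0$ such that

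$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+c\|y\|^2,\qquad\|Jx-Jy\|\le L\|x-y\|\tag{2.1}$$

for all $x,y\in E$; see Xu [12].

Our terminology for accretive operators is that of [8]. In a smooth space, sums of accretive operators are accretive. A Lipschitzian accretive mapping of $E$ into itself is m-accretive. Hence, if it maps a closed subspace into itself, so do its resolvents.

In Sections 2 and 3, $A$ is accretive, $Z=A^{-1}0$ is nonempty, and $C$ is a closed convex set with $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$.

**Theorem 1** (Kamimura and Takahashi [8, Theorem 7]). *Suppose that $E$ is uniformly convex and has a Fréchet differentiable norm or satisfies Opial's condition. Under (1.2), every sequence (1.1) with $x_0\in C$ converges weakly to a point of $Z$.*

Along (1.1), $\|x_n-z\|$ is nonincreasing for each $z\in Z$. Hence

$$\|x_{n+m}-x_n\|\le2d(x_n,Z)\quad\text{for all }n,m\ge0,\tag{2.2}$$

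and $\{x_n\}$ converges strongly to a point of $Z$ if and only if $d(x_n,Z)\to0$.

Put $\Pi=[0,1)\times(0,\infty)$. For $\pi=(\alpha,r)\in\Pi$, let

$$U^A_\pi=\alpha I+(1-\alpha)(I+rA)^{-1}.$$

We denote by $S(A)$ the set of $\pi\in\Pi$ such that $\{(U_\pi^A)^nx\}$ converges strongly for every $x\in C$. For an m-accretive operator we take $C=E$.

**Proposition 2.** *If $E$ is separable, then $S(A)$ is a $G_\delta$ subset of $\Pi$.*

*Proof.* Each $U_\pi^A$ is nonexpansive and has $Z$ as its set of fixed points. Since $\|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|$, the point $(U_\pi^A)^nx$ is continuous in $(\pi,x)$. The limit of $d((U_\pi^A)^nx,Z)$ is a nonexpansive function of $x$. So, for a countable dense set $D\subset C$,

$$S(A)=\bigcap_{x\in D}\bigcap_{j\ge1}\bigcup_{n\ge0}\{\pi:d((U_\pi^A)^nx,Z)<1/j\}.\qquad\square$$

## 3. INDEPENDENCE OF THE PARAMETERS

In this section, we compare two schemes through their polygonal interpolations, as in the classical error estimates for the implicit Euler method. The error does not have to be small, because we start the second scheme near a zero.

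**Theorem 3.** *Let $E$ be 2-uniformly convex and 2-uniformly smooth. Consider the choices of parameters which satisfy (1.2) and $\sup_nr_n<\infty$. If (1.1) converges strongly from every point of $C$ for one such choice, then it does for every such choice.*

*Proof.* Let $\{x_n\}$ be generated by an arbitrary such choice. Take $0<\underline r\le\bar r$ so that the steps of both choices lie in $[\underline r,\bar r]$. Put $h_n=(1-\alpha_n)r_n$ and $a_n=(x_n-J_{r_n}x_n)/r_n$. Then $a_n\in AJ_{r_n}x_n$ and $x_{n+1}=x_n-h_na_n$. For $z\in Z$, accretivity and (2.1) give
$$\|J_{r_n}x_n-z\|^2\le\|x_n-z\|^2-cr_n^2\|a_n\|^2,$$
and hence
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\underline r\,h_n\|a_n\|^2.$$

Put $t_n=\sum_{k<n}h_k$, so that $t_n\to\infty$. Let $x(t)$ be the polygon with $x(t_n)=x_n$, and let $\hat x(t)=J_{r_n}x_n$ on $(t_n,t_{n+1})$. Then

$$-x'\in A\hat x,\qquad\|x-\hat x\|\le\bar r\|x'\|,\qquad\int_0^\infty\|x'\|^2dt\le\frac{\|x_0-z\|^2}{c\underline r}.\tag{3.1}$$

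Put $M=4L\bar r/(c\underline r)$ and $\lambda=1/(1+M)$, and fix $N$ and $z\in Z$. Let $y(t)$ be the polygon of the strongly convergent scheme starting from $z+\lambda(x_N-z)\in C$. It satisfies the analogue of (3.1), and its limit belongs to $Z$ by Theorem 1. Evaluating $x$ at $t_N+t$ and $y$ at $t$, we obtain from accretivity, for almost all $t$,

$$\begin{aligned}\frac d{dt}\|x-y\|^2&\le2\langle x'-y',J(x-y)-J(\hat x-\hat y)\rangle\\&\le4L\bar r\,(\|x'\|^2+\|y'\|^2).\end{aligned}$$

Therefore

$$\|x(t_N+t)-y(t)\|^2\le\{(1-\lambda)^2+M\lambda^2\}\|x_N-z\|^2+4L\bar r\int_{t_N}^\infty\|x'\|^2ds.$$

The number in braces is $M/(1+M)$. Let $D=\lim_nd(x_n,Z)$. We put $t=t_n-t_N$ and let $n\to\infty$, then take the infimum over $z\in Z$, and finally let $N\to\infty$. This gives $D^2\le MD^2/(1+M)$. Thus $D=0$. $\square$

## 4. A RENORMING OF $\ell^p$

In this section, we construct the spaces for the negative answer. Fix $p\in(1,2]$ and $\eta\in(0,1)$. Put $\beta_j=\eta2^{-j^2}$ and, for $s\ge0$,

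$$\chi(s)=\sum_{j=1}^\infty\min\Big\{\frac j{(j+1)!},\Big(\frac s{\beta_j}-1\Big)_+\Big\},\qquad\psi(s)=\int_0^s\chi(t)\,dt.$$

The function $\chi$ is continuous and nondecreasing, and equals 1 on $[\eta,\infty)$. It rises from $1/(j+1)!$ to $1/j!$ on the interval from $\beta_j$ to $(1+j/(j+1)!)\beta_j$, and is constant between these intervals. Consequently $s\chi'(s)\le2$ almost everywhere, and

$$\inf_{0<s\le1}s^{-\tau}\chi(s)>0\quad\text{for every }\tau>0.\tag{4.1}$$

For $\Lambda>1$, we have $\psi(\beta_j)\le\beta_j/(j+1)!$ and $\psi(\Lambda\beta_j)\ge(\Lambda-1-j/(j+1)!)\beta_j/j!$. Hence

$$\lim_{j\to\infty}\psi(\Lambda\beta_j)/\psi(\beta_j)=\infty\quad\text{for every }\Lambda>1.\tag{4.2}$$

For $a>0$ and $b\ge0$, put $\Phi(a,b)=a+a\psi(b/a)$, and put $\Phi(0,b)=b$. Since $\psi$ is convex, $\Phi$ is continuous and sublinear on $[0,\infty)^2$. With $s=b/a$,

$$\partial_a\Phi=1+\psi(s)-s\chi(s)\ge1-\eta,\qquad\partial_b\Phi=\chi(s).\tag{4.3}$$

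Thus $\Phi$ is increasing in each variable, and $(1-\eta)(a+b)\le\Phi(a,b)\le a+b$.

Let $V$ be the five-dimensional Euclidean space with norm $|\cdot|$. We define a norm on $X=\mathbb R\times V$ by

$$\|(u,v)\|^p=\Phi(|u|^p,|v|^p).$$

This is a norm because the right side is even, convex, $p$-homogeneous and positive off the origin. Note that $|u|\le\|(u,v)\|$ and $|v|\le\|(u,v)\|$. From now on, $E$ is the $\ell^p$-sum of copies $X_1,X_2,\dots$ of $X$.

**Lemma 4.** *The space $E$ is isomorphic to $\ell^p$, satisfies Opial's condition and is $p$-uniformly smooth. It is $q$-uniformly convex for every $q\ge2$ with $q>p$. If $p=2$, its norm lies between $\sqrt{1-\eta}\,\|\cdot\|_2$ and $\|\cdot\|_2$.*

*Proof.* The isomorphism and the last assertion follow from the bounds on $\Phi$. Since $\dim X<\infty$, $x_n\rightharpoonup0$ implies $\|x_n+y\|^p-\|x_n\|^p\to\|y\|^p$. This gives Opial's condition.

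With $s=|v|^p/|u|^p$, the gradient of $\|\cdot\|^p$ on $X$ is
$$p\big((1+\psi(s)-s\chi(s))|u|^{p-2}u,\ \chi(s)|v|^{p-2}v\big).$$
We claim that it is Hölder continuous with exponent $p-1$. By homogeneity, it suffices to check this near each nonzero point. Where $v\ne0$, the two coefficients are locally Lipschitzian, and the claim is clear. Near a point with $v=0$, the first component is Lipschitzian. The second is $O(|v|^{p-1})$, and its derivative is $O(|v|^{p-2})$ because $s\chi'(s)\le2$. We use the derivative for two points at distance at most $|v|/2$, and the size otherwise. This proves the claim. It follows that
$$\|z+z'\|^p+\|z-z'\|^p\le2\|z\|^p+c_1\|z'\|^p$$
in $X$, and by summation in $E$. So $E$ is $p$-uniformly smooth.

Next we show that, for some $c_2>0$,

$$\tfrac12(\|z+z'\|^p+\|z-z'\|^p)-\|z\|^p\ge c_2\|z'\|^q(\|z\|+\|z'\|)^{p-q}.\tag{4.4}$$

Let $z=(u,v)$ and $z'=(u',v')$ be in $X$, with $\|z\|+\|z'\|=1$. Put $d=|v|+|v'|$, $c_3=p(p-1)/2$, $a'=c_3|u'|^2$ and $b'=c_3|v'|^2d^{p-2}$, where $b'=0$ if $d=0$. By Taylor's formula, the means of $|u\pm u'|^p$ and of $|v\pm v'|^p$ are at least $|u|^p+a'$ and $|v|^p+b'$, respectively. By the convexity of $\Phi$, (4.3) and $|u|\le1$, the left side of (4.4) is at least
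$$(1-\eta)a'+\tfrac12b'\,\chi(|v|^p+\tfrac12b').$$
Now $|v|^p+b'/2$ is at least a constant multiple of $d^p$. By (4.1) with $\tau=(q-p)/p$, the second term is at least a constant multiple of $|v'|^2d^{q-2}\ge|v'|^q$. Also $a'\ge c_3|u'|^q$. Thus (4.4) holds in $X$.

For $z,z'\in E$, put $m_k=\|z_k\|+\|z_k'\|$. Hölder's inequality gives
$$\sum_k\|z_k'\|^qm_k^{p-q}\ge\|z'\|^q\Big(\sum_km_k^p\Big)^{(p-q)/p}.$$
Hence (4.4) holds in $E$, and $E$ is $q$-uniformly convex. $\square$

## 5. DEPENDENCE ON THE PARAMETERS

In this section, we prove a converse of Proposition 2 in the space $E$. We use Baillon's device [2] of adding finite-dimensional operators with rapidly decreasing weights, so that they act one after another.

An orbit will carry an amplitude $t$ through $X_1,X_2,\dots$. In each block, a small multiple of $t$ is stored in $V$, and a part of it is rotated. The scheme damps this rotation at a rate determined by $\nu=(1+\alpha)r$. The amplitude is then reduced unless the outcome matches a value of $\nu$ in a prescribed compact set. By (4.2), these reductions can have an infinite sum while the costs of storing have a finite sum. We need four lemmas.

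First we choose $\varepsilon_k,\theta_k\in(0,1]$ such that, with $\sigma_k=\psi(\varepsilon_k^p)$,

$$\sum_k\sigma_k<\infty,\qquad\sum_{k:\,\theta_k\in\Theta}\psi(\Lambda\varepsilon_k^p)=\infty\tag{5.1}$$

for every $\Lambda>1$ and every nondegenerate interval $\Theta\subset(0,1]$. For each $l\ge1$, (4.2) provides $s\in(0,1)$ with $\psi(s)\le2^{-l}$ and $\psi((1+1/l)s)\ge2^l\psi(s)$. Take an integer $m$ with $2^{-l}\le m\psi(s)\le2^{1-l}$. On the $l$-th group of $lm$ consecutive indices, let $\varepsilon_k^p=s$, and let $\theta_k$ take each of the values $1/l,\dots,l/l$ exactly $m$ times. This group contributes at most $l2^{1-l}$ to the first sum and, for large $l$, at least 1 to the second. Note that $\varepsilon_k\to0$.

We identify $V$ with $(\mathbb R\times\mathbb C)\times\mathbb R\times\mathbb R$ and write the points of $X$ as $(u,w,\xi,\zeta)$. Let $f=(1,1)/\sqrt2\in\mathbb R\times\mathbb C$, and let $w\cdot f$ denote the real inner product. For $t\ge0$ and $\nu>0$, define

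$$\gamma(\nu)=\Big(\frac12+\frac1{2+\nu}\Big)^{1/2},\qquad e_k=(1,\varepsilon_kf,0,0)\in X_k,$$
$$z_k(t,\nu)=\big(t,\ 0,\ \varepsilon_k(t-\theta_k)_+,\ \gamma(\nu)\varepsilon_k\min\{t,\theta_k\}\big)\in X_k.$$

Then $\|e_k\|^p=1+\sigma_k$, and $\gamma$ is strictly decreasing with values in $(0,1)$.

Fix a nonempty compact set $K\subset(0,\infty)$. For $z\in X_k$, put

$$g_k(z)=\Big(1-\min_{\nu'\in K}\|z_k(1,\nu')-z\|\Big)_+.$$

This function is nonexpansive, and $0\le g_k(u,v)\le\min\{|u|,1\}$. Finally, define

$$\varphi_k(t,\nu)=\frac1{\|e_{k+1}\|}\Big(p\int_0^1g_k(\lambda z_k(t,\nu))^p\,\frac{d\lambda}\lambda\Big)^{1/p}.$$

Then $0\le\varphi_k(t,\nu)\le t$.

**Lemma 5.** *Let $t_{k+1}=\varphi_k(t_k,\nu)$ for $k\ge k_0$.*

(i) *If $\nu\in K$, $t_{k_0}=1$ and $k_0$ is large enough, then $t_k\ge1/2$ for all $k\ge k_0$.*

(ii) *If $\nu\notin K$, then $t_k\to0$ for every $k_0$ and every $t_{k_0}\ge0$.*

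*Proof.* (i) The $V$-component of $z_k(t,\nu)$ vanishes at $t=0$ and has Lipschitz constant $\varepsilon_k$ in $t$. So, for $t,\lambda\in[0,1]$, the $V$-component of $z_k(1,\nu)-\lambda z_k(t,\nu)$ has length at most $\varepsilon_k(1-t)+\varepsilon_k(1-\lambda)t=\varepsilon_k(1-\lambda t)$. Hence
$$\|z_k(1,\nu)-\lambda z_k(t,\nu)\|\le(1-\lambda t)\|e_k\|\le1-\lambda t+\sigma_k.$$
It follows that $g_k(\lambda z_k(t,\nu))^p\ge(\lambda t)^p-p\lambda^{p-1}\sigma_k$, and therefore
$$t_{k+1}^p\ge t_k^p-\frac{p^2}{p-1}\sigma_k-\sigma_{k+1}.$$
Now (i) follows from (5.1).

(ii) Suppose that $t_k\downarrow t^*>0$. For $t\ge1$, the bound $g_k\le\min\{|u|,1\}$ gives $\varphi_k(t,\nu)^p\le1+\log t^p$. This excludes $t^*>1$.

For $\nu'\in K$, we have $z_k(1,\nu')-\lambda z_k(t,\nu)=(1-\lambda t,\varepsilon_kQ)$, where, with $\theta=\theta_k$,
$$|Q|^2=\big(1-\theta-\lambda(t-\theta)_+\big)^2+\big(\gamma(\nu')\theta-\lambda\gamma(\nu)\min\{t,\theta\}\big)^2.$$
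At $(\lambda,t,\theta)=(1,t^*,t^*)$, this equals $(1-t^*)^2+(t^*)^2(\gamma(\nu')-\gamma(\nu))^2$. Its minimum over $\nu'\in K$ is strictly greater than $(1-t^*)^2$. By continuity, there are $a\in(1-t^*,1)$, $\Lambda>1$ and $\delta\in(0,1)$ such that
$$1-\lambda t\le a\quad\text{and}\quad|Q|^p\ge\Lambda a^p$$
for all $\nu'\in K$, whenever $|1-\lambda|$, $|t-t^*|$ and $|\theta-t^*|$ are at most $\delta$.

By the triangle inequality, $\|(u,v)\|-u$ is nonincreasing in $u$. So, for these values,
$$\|(1-\lambda t,\varepsilon_kQ)\|-(1-\lambda t)\ge\|(a,\varepsilon_kQ)\|-a\ge\tau_k,$$
where $\tau_k=a\{(1+\psi(\Lambda\varepsilon_k^p))^{1/p}-1\}\to0$. Let $k$ be large and $|\theta_k-t^*|\le\delta$. For $1-\delta\le\lambda\le1$, we have $\lambda t_k\ge1-a$, and hence $g_k(\lambda z_k(t_k,\nu))\le\lambda t_k-\tau_k$. Integration gives
$$t_{k+1}^p\le t_k^p-\delta(1-a)^{p-1}\tau_k.$$
By (5.1), the sum of $\tau_k$ over these $k$ is infinite. This is a contradiction. $\square$

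We now realize this recursion by an accretive operator. For $\omega\in(0,1)$ and $m\in\{2,p\}$, put
$$\kappa_m=1-(1-\omega)^m,\qquad[t,s]_m=(t_+^m+\kappa_m|s|^m)^{1/m}.$$
Minkowski's inequality gives

$$|[t,s]_m-[t',s']_m|^m\le|t-t'|^m+\kappa_m|s-s'|^m.\tag{5.2}$$

Let $\omega_1,\omega_2,\ldots\in(0,1)$, to be chosen later. We define $T_i:E\to E$ using $\omega=\omega_i$. Below, $z=(u,w,\xi,\zeta)$ is the $k$-th block of the argument, and coordinates which are not mentioned are unchanged.

- $T_{3k-2}$ replaces $w$ by $w-\omega sf$ and $\xi$ by $[\xi,s]_2$, where $s=(w\cdot f-\varepsilon_k\theta_k)_+$.
- $T_{3k-1}$ replaces $w$ by $(1-\omega)w$ and $\zeta$ by $[\zeta,|w|]_2$.
- $T_{3k}$ replaces $z$ by $(1-\omega)z$. It also replaces the coordinates $\tilde u$ and $\tilde w\cdot f$ of the $(k+1)$-th block by $[\tilde u,s]_p$ and $[\tilde w\cdot f,\varepsilon_{k+1}s]_p$, where $s=g_k(z)/\|e_{k+1}\|$.

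Their sets of fixed points are, respectively,

$$\{w\cdot f\le\varepsilon_k\theta_k,\ \xi\ge0\},\qquad\{w=0,\ \zeta\ge0\},\qquad\{z=0,\ \tilde u\ge0,\ \tilde w\cdot f\ge0\}.\tag{5.3}$$

Let $R_{3k-1}$ be the linear operator which multiplies the complex coordinate of the $k$-th block by $\sqrt{-1}$ and annihilates all other coordinates. Put $R_{3k-2}=R_{3k}=0$, and

$$B_i=\omega_i(I-T_i+R_i),\qquad A_i=B_1+\dots+B_i,\qquad E_k=X_1\oplus\dots\oplus X_k\oplus\mathbb Re_{k+1}.$$

**Lemma 6.** *Each $B_i$ is accretive, has Lipschitz constant $3\omega_i$ and vanishes at 0. The zeros of $A_i$ are the common fixed points of $T_1,\dots,T_i$. For $i\le3k$ we have $A_iE_k\subset E_k$, and the zeros of $A_{3k}$ in $E_k$ are the points $te_{k+1}$, $t\ge0$. If $\sum_i\omega_i<\infty$, then $\sum_iB_i$ is m-accretive and its only zero is 0.*

*Proof.* We first show that $T_i$ is nonexpansive. Let $\Delta$ denote the difference of a quantity at two arguments. For $T_{3k-2}$, we have $\Delta s\,\Delta(w\cdot f)\ge(\Delta s)^2$, and so
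$$|\Delta w-\omega\Delta s\,f|^2+\kappa_2(\Delta s)^2\le|\Delta w|^2.$$
For $T_{3k-1}$, we have $(1-\omega)^2|\Delta w|^2+\kappa_2(\Delta|w|)^2\le|\Delta w|^2$. By (5.2), both mappings act nonexpansively on one copy of $V$. Since $\Phi$ is increasing, they are nonexpansive on $E$.

For $T_{3k}$, write the $(k+1)$-th block as $(\tilde u,\tilde v)$. By (5.2), $|\Delta\tilde u|^p$ increases by at most $\kappa_p|\Delta s|^p$. The quantity $|\Delta\tilde v|^p$ is the $\ell^{2/p}$-norm of the $p$-th powers of the absolute values of orthonormal coordinates of $\Delta\tilde v$. So it increases by at most $\kappa_p\varepsilon_{k+1}^p|\Delta s|^p$. Since $\Phi$ is sublinear and increasing, $\|\Delta(\tilde u,\tilde v)\|^p$ increases by at most
$$\kappa_p|\Delta s|^p\|e_{k+1}\|^p\le\kappa_p\|\Delta z\|^p.$$
The right side is exactly the decrease in the $k$-th block. Thus $T_{3k}$ is nonexpansive.

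The operators $e^{tR_i}$ are isometries, so $\langle R_ix,Jx\rangle=0$. Also $\|R_i\|\le1$ and $T_i0=0$. This proves the first assertion.

If $\langle B_ix,Jx\rangle=0$, then $\langle T_ix,Jx\rangle=\|x\|^2$ and $\|T_ix\|\le\|x\|$. Strict convexity gives $T_ix=x$. Conversely, $T_ix=x$ implies $B_ix=0$ by (5.3). Since every $\langle B_ix,Jx\rangle$ is nonnegative, the assertions on zeros follow from (5.3). The invariance of $E_k$ follows from $[\varepsilon t,\varepsilon s]_p=\varepsilon[t,s]_p$ for $\varepsilon>0$. Finally, $\sum_iB_i$ is Lipschitzian and accretive, and hence m-accretive. $\square$

For $\pi=(\alpha,r)\in\Pi$, we write $h=(1-\alpha)r$ and $\nu=(1+\alpha)r$.

**Lemma 7.** *Let $0\le s_n\le M$ and $\Sigma=h\omega\kappa_m\sum_ns_n^m<\infty$. Suppose that $t_0=0$ and*
$$\hat t_n+r\omega(\hat t_n-[\hat t_n,s_n]_m)=t_n,\qquad t_{n+1}=\alpha t_n+(1-\alpha)\hat t_n.$$
*Then $\{t_n\}$ converges, and $0\le\Sigma^{1/m}-\lim_nt_n\le(1+r)\kappa_m^{1/m}M$.*

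*Proof.* Let $D=(1+r)\kappa_m^{1/m}M$ and $d_n=[\hat t_n,s_n]_m-\hat t_n\ge0$. Then $\hat t_n=t_n+r\omega d_n$ and $t_{n+1}=t_n+h\omega d_n$. In particular $\hat t_n\ge0$, so $d_n\le\kappa_m^{1/m}M$ and
$$0\le t_n\le t_{n+1}\le\hat t_n\le\hat t_n+d_n\le t_n+D.$$
We have $\kappa_ms_n^m=(\hat t_n+d_n)^m-\hat t_n^m$. By the mean value theorem, $h\omega\kappa_ms_n^m=m\tau^{m-1}(t_{n+1}-t_n)$ for some $\tau\in[t_{n+1},t_n+D]$. Hence
$$t_{n+1}^m-t_n^m\le h\omega\kappa_ms_n^m\le(t_{n+1}+D)^m-(t_n+D)^m.$$
Summation completes the proof. $\square$

Given $k$, $t\ge0$ and $\pi\in\Pi$, put
$$y_0=te_k,\qquad y_1=\big(t,\ \varepsilon_k\min\{t,\theta_k\}f,\ \varepsilon_k(t-\theta_k)_+,\ 0\big)\in X_k,$$
$$y_2=z_k(t,\nu),\qquad y_3=\varphi_k(t,\nu)e_{k+1}.$$
These points lie in $E_k$ and have norm at most $2t$.

**Lemma 8.** *Let $j\in\{1,2,3\}$ and $i=3k-3+j$. The sequence $\{(U_\pi^{A_i})^ny_{j-1}\}$ converges and does not depend on $\omega_1,\dots,\omega_{i-1}$. As $\omega_i\to0$, its limit tends to $y_j$, uniformly for $(t,\pi)$ in compact subsets of $[0,\infty)\times\Pi$.*

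*Proof.* Write $\omega=\omega_i$, $x_n=(U_\pi^{B_i})^ny_{j-1}$ and $\hat x_n=(I+rB_i)^{-1}x_n$. In each case below, (5.3) shows that $\hat x_n$ is fixed by $T_1,\dots,T_{i-1}$. Then $A_i\hat x_n=B_i\hat x_n$, so $\{x_n\}$ is the sequence in question. All limits as $\omega\to0$ are uniform on compact sets of $(t,\pi)$.

Put
$$\mu_0=\alpha+\frac{1-\alpha}{1+r\omega^2},\qquad\lambda_n=\frac{\mu_0^n}{1+r\omega^2}.$$
Then $h\omega\kappa_m=(m+o(1))(\lambda_n-\lambda_{n+1})/\lambda_n$, where $o(1)$ does not depend on $n$. If $H\ge0$ is Lipschitzian on $[0,1]$ and $H(0)=0$, the convergence of Riemann sums gives

$$h\omega\kappa_m\sum_nH(\lambda_n)^m\to m\int_0^1H(\lambda)^m\frac{d\lambda}\lambda.\tag{5.4}$$

This is uniform over functions $H$ with a common Lipschitz constant, since the functions $H(\lambda)^m/\lambda$ are then uniformly bounded and uniformly equicontinuous.

Let $j=1$. At $\hat x_n$, we have $u=t$ and
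$$w=\varepsilon_k\big(\min\{t,\theta_k\}+\lambda_n(t-\theta_k)_+\big)f.$$
Thus $u\ge0$ and $w\cdot f\ge0$, as required. The coordinate $\xi$ satisfies the recursion of Lemma 7 with $m=2$ and $s_n=\lambda_n\varepsilon_k(t-\theta_k)_+$. By (5.4), its limit tends to $\varepsilon_k(t-\theta_k)_+$.

Let $j=2$. The coordinates $u$ and $\xi$ remain constant and nonnegative. Put $a=\varepsilon_k\min\{t,\theta_k\}$, $\Omega=1+r\omega^2+\sqrt{-1}\,r\omega$ and $\mu_1=\alpha+(1-\alpha)/\Omega$. The $w$-coordinate of $\hat x_n$ is
$$w_n=\frac a{\sqrt2}\,(\lambda_n,\ \mu_1^n/\Omega).$$
Since $|\mu_1^n/\Omega|\le\lambda_n\le1$, we have $0\le w_n\cdot f\le\varepsilon_k\theta_k$, as required, and $w_n\to0$. A direct computation gives
$$1-\mu_0^2=2h\omega^2+O(\omega^4),\qquad1-|\mu_1|^2=(2+\nu)h\omega^2+O(\omega^4).$$
Summing two geometric series, we obtain
$$h\omega\kappa_2\sum_n|w_n|^2\to a^2\Big(\frac12+\frac1{2+\nu}\Big).$$
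By Lemma 7 with $s_n=|w_n|$, the limit of the coordinate $\zeta$ tends to $\gamma(\nu)a$.

Let $j=3$. The $k$-th block of $\hat x_n$ is $\lambda_nz_k(t,\nu)$. It has $w=0$ and $u,\xi,\zeta\ge0$, as required. The next block is a multiple of $e_{k+1}$. Its coefficient satisfies the recursion of Lemma 7 with $m=p$ and $s_n=g_k(\lambda_nz_k(t,\nu))/\|e_{k+1}\|$. By (5.4), the limit of this coefficient tends to $\varphi_k(t,\nu)$. $\square$

We are ready for the main theorem.

**Theorem 9.** *Let $E$ be the space of Section 4, and let $G$ be a $G_\delta$ subset of $(0,\infty)$. Then there is a Lipschitzian m-accretive operator $A:E\to E$ such that $A^{-1}0=\{0\}$ and*
$$S(A)=\{(\alpha,r)\in\Pi:(1+\alpha)r\in G\}.$$

*Proof.* First let $G=(0,\infty)\setminus K$, with $K$ as above. Put $\Pi_i=[0,1-1/i]\times[1/i,i]$. We choose $\omega_i$ and positive integers $N_i$ inductively. Let $i=3k-3+j$ with $j\in\{1,2,3\}$. By Lemma 8, we can take $\omega_i$ so small that

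$$\big\|\lim_n(U_\pi^{A_i})^ny_{j-1}-y_j\big\|\le2^{-i}\quad\text{for }0\le t\le i,\ \pi\in\Pi_i.\tag{5.5}$$

We also require $\omega_1\le1/2$ and, for $i\ge2$,

$$\omega_i\le\omega_{i-1}/2,\qquad12(i-1)^2N_{i-1}\omega_i\le2^{-(i-1)}.\tag{5.6}$$

Since $\dim E_k<\infty$, Theorem 1 shows that $P_{i,\pi}x=\lim_n(U_\pi^{A_i})^nx$ exists for $x\in E_k$ and is a zero of $A_i$. The distance from $(U_\pi^{A_i})^nx$ to $A_i^{-1}0$ is continuous in $(\pi,x)$ and decreases to 0. By Dini's theorem and (2.2), we can choose $N_i$ such that
$$\|(U_\pi^{A_i})^{N_i}x-P_{i,\pi}x\|\le2^{-i}$$
for all $\pi\in\Pi_i$ and $x\in E_k$ with $\|x\|\le2i$. This completes the induction.

Put $A=\sum_iB_i$. By Lemma 6, $A$ is m-accretive, has Lipschitz constant 3, and has 0 as its only zero. Let $\pi\in\Pi_i$ and $\|x\|\le2i$. With $y=(I+rA)^{-1}x$, we have $y=(I+rA_i)^{-1}(x-r(A-A_i)y)$. Hence
$$\|U_\pi^Ax-U_\pi^{A_i}x\|\le r\|(A-A_i)y\|\le3r\|x\|\sum_{l>i}\omega_l\le12i^2\omega_{i+1}.$$
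Both mappings are nonexpansive and fix 0. Writing $U=U_\pi^A$ and using (5.6), we get

$$\|U^{N_i}x-P_{i,\pi}x\|\le2\cdot2^{-i}\quad\text{for }\pi\in\Pi_i,\ x\in E_k,\ \|x\|\le2i.\tag{5.7}$$

Now let $\pi\in\Pi_k$ and $0\le t_k\le k$, and put $t_{l+1}=\varphi_l(t_l,\nu)$ for $l\ge k$. We apply (5.5) and (5.7) successively for $i=3k-2,3k-1,\dots$. Since $U$ is nonexpansive, the errors add. So, with $n_l=N_{3k-2}+\dots+N_{3l-3}$,

$$\|U^{n_l}(t_ke_k)-t_le_l\|\le3\sum_{i\ge3k-2}2^{-i}=24\cdot8^{-k}\quad\text{for all }l>k.\tag{5.8}$$

Suppose that $\nu\in K$. Take $k$ large and $t_k=1$. By Lemma 5 (i) and (5.8), $\|U^{n_l}e_k\|\ge1/4$ for all $l>k$. Since 0 is the only fixed point of $U$, we have $\pi\notin S(A)$.

Suppose that $\nu\notin K$, and let $x$ have finitely many nonzero blocks. For all large $k$, we have $x\in E_k$, $\|x\|\le k$ and $\pi\in\Pi_k$. By Lemma 6, $P_{3k,\pi}x=te_{k+1}$ with $0\le t\le\|x\|$. We use (5.7) with $i=3k$, then (5.8) with $k+1$ in place of $k$, and Lemma 5 (ii). This gives
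$$\lim_n\|U^nx\|\le2\cdot8^{-k}+24\cdot8^{-k-1}.$$
Letting $k\to\infty$, we obtain $U^nx\to0$. By density and nonexpansiveness, the same holds for every $x\in E$. Thus $\pi\in S(A)$.

Finally, let $G$ be arbitrary. If $G=(0,\infty)$, take $A=I$. Otherwise write $(0,\infty)\setminus G=\bigcup_{l\ge1}K_l$ with nonempty compact sets $K_l$, and let $A^{(l)}$ be the operator constructed for $K_l$. The $\ell^p$-sum of countably many copies of $E$ is isometric to $E$. On it, $A=\bigoplus_lA^{(l)}$ is accretive, has Lipschitz constant 3, and has 0 as its only zero. The iteration acts separately on the summands, and the norm of each component is nonincreasing. By dominated convergence, $S(A)=\bigcap_lS(A^{(l)})$, which is the required set. $\square$

Theorems 3 and 9, together with Lemma 4, give the following result.

**Corollary 10.** *Let $1<p\le2\le q<\infty$. The conclusion of Theorem 3 holds in every $p$-uniformly smooth and $q$-uniformly convex space if and only if $p=q=2$.*

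Combining Proposition 2 and Theorem 9, we also obtain a complete description for fixed $\alpha$.

**Corollary 11.** *Let $E$ be the space of Section 4, let $\alpha\in[0,1)$ and let $G\subset(0,\infty)$. There is an m-accretive operator $A$ in $E$ with a zero such that $\{r:(\alpha,r)\in S(A)\}=G$ if and only if $G$ is a $G_\delta$ set.*

For example, $\{J_r^nx\}$ can converge strongly for all $x$ exactly when $r=1$, or exactly when $r$ is irrational, but not exactly when $r$ is rational. The last corollary concerns Mann's original iteration.

**Corollary 12.** *Let $E$ be the space of Section 4 and let $G\subset[0,1)$. The following are equivalent.*

(i) *$G$ is a $G_\delta$ set.*

(ii) *There is a nonexpansive mapping $T:E\to E$ with a fixed point such that, for $\alpha\in[0,1)$, the iteration $x_{n+1}=\alpha x_n+(1-\alpha)Tx_n$ converges strongly from every initial point exactly when $\alpha\in G$.*

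*Proof.* If (i) holds, apply Theorem 9 to the $G_\delta$ set $1+G$ and take $T=J_1$. For the converse, repeat the proof of Proposition 2 for the mappings $\alpha I+(1-\alpha)T$. $\square$

We do not know whether the conclusion of Theorem 3 holds in $L^p$ with its usual norm for $1<p<\infty$, $p\ne2$. Nor have we determined all the subsets of $\Pi$ which occur as $S(A)$ when both parameters vary.
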